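# Cost-Sensitive Listwise Ranking with Random Document Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-sensitive ListMLE weights the documents inside a top-one probability so that its loss bounds the NDCG loss. This paper asks how much of the optimal NDCG@k can be guaranteed by the best choice of these weights. The answer depends on how ties in relevance are treated. With deterministic weights, which treat equally relevant documents alike, a risk minimizer on $n$ documents can retain only a fraction $\sqrt{k/n}$ of the optimum, up to logarithmic factors. This order is attainable for binary relevance. Random weights remove the dependence on $n$. We propose record weights, computed from one shuffle of the list. Their loss still bounds the NDCG loss, and for every distribution of graded labels it guarantees the fraction $3/4+1/(4k^2)-\varepsilon$. Finally, for $n\ge4$, the guarantee can be made arbitrarily close to one if and only if $k=1$.

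## 1 Introduction

Listwise methods such as ListMLE [2] train a ranking function with a convex loss, and the result is evaluated by a measure such as NDCG. Weights are a common way to bring the two closer [3,4]. Lu et al. [1] place weights on the individual documents inside the top-one probability. In their cost-sensitive ListMLE, a document competes only with less relevant documents. The same kind of competition appears in later work on graded ranking [5], recommendation [6] and dense retrieval [7]. Its attraction is that the loss can be driven to zero along any correct ranking.

An upper bound on the NDCG loss says little about the minimizer when labels are noisy. Consistent convex losses exist outside this family [8,9,10], and broad classes of pairwise losses are known to be inconsistent [11,12,13]. Those results do not say whether the weights of [1] can repair inconsistency, or how much must be lost if they cannot. To our knowledge, this question has not been studied.

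In this paper, we optimize over all weights. Theorem 1 shows that every deterministic choice loses a polynomial factor. Theorem 2 shows that a simple random choice loses at most about one quarter, and almost nothing at the first position. Theorem 3 shows that some loss is unavoidable at every larger truncation level.

## 2 Normalized Discounted Cumulative Gain (NDCG)

A query has $n\ge2$ documents with grades $y\in\{0,\dots,K\}^n$, not all zero. Fix $1\le k\le n$. Put $b_r=1/\log_2(1+r)$ for $r\le k$, and $b_r=0$ for $r>k$. A score vector $f\in\mathbb R^n$ places document $j$ at position $\pi(j)$, in decreasing order of score with ties broken by index. Then [14]

$$\mathrm{NDCG@}k(f,y)=\frac1{Z(y)}\sum_j(2^{y_j}-1)\,b_{\pi(j)},$$

where $Z(y)$ is the largest possible value of the sum.

Let $y$ have distribution $\mu$, with arbitrary dependence between documents. Write $\eta_j=\mathbb E[(2^{y_j}-1)/Z(y)]$ and $\eta(S)=\sum_{j\in S}\eta_j$. Let $S_r$ and $O_r$ be the first $r$ documents according to $f$ and $\eta$ respectively. The expected NDCG@k and its optimum are

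$$U(f)=\sum_{r=1}^k(b_r-b_{r+1})\,\eta(S_r),\qquad U^*=\sum_{r=1}^k(b_r-b_{r+1})\,\eta(O_r).\tag{1}$$

We use the standard decomposition into level sets $P_\theta=\{j:y_j\ge\theta\}$, for $1\le\theta\le\max y$. Define a measure on nonempty sets of documents by

$$\nu(P)=\mathbb E\Big[\frac1{Z(y)}\sum_\theta2^{\theta-1}I[P_\theta=P]\Big].\tag{2}$$

Then $\eta_j=\nu\{P:j\in P\}$. The total mass of $\nu$ is at most one, because $Z(y)\ge2^{\max y}-1$.

## 3 Cost-Sensitive Listwise Approach

### 3.1 Existing Cost-Sensitive Loss Function

We study the loss in Eq. (11) of [1], with natural logarithms and with the weights allowed to be random:

$$L(f,y)=\frac1{Z(y)}\,\mathbb E_{\alpha,\beta}\sum_j\beta_j\ln\Big(1+\sum_{t:\,y_t<y_j}\alpha_{jt}\,e^{f_t-f_j}\Big).\tag{3}$$

A *weighting* assigns to each $y$ a distribution of nonnegative $(\alpha,\beta)$, subject to three conditions.

- **(W1)** Renumbering the documents renumbers this distribution in the same way.
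- **(W2)** Each $\beta_j$ and each $\beta_j\ln(1+\alpha_{jt})$ has a finite mean.
- **(W3)** If $y$ is binary and $y_j>y_t$, then $\beta_j\alpha_{jt}>0$ with positive probability.

Given (W1), condition (W3) only excludes a loss that is identically zero for some nonconstant binary label. For every weighting, $L(cf,y)\to0$ as $c\to\infty$ whenever $f$ strictly orders all unequal grades correctly.

A weighting is *deterministic* if $(\alpha,\beta)$ is a function of $y$. By (W1), it treats equally relevant documents alike. The weights of [1] are of this kind, since tied documents there share one approximate position $\widehat g(j)$.

Let $R(f)=\mathbb E_\mu L(f,y)$. A sequence of score vectors is *minimizing* if $R$ tends to $\inf R$ along it. The *guarantee* of a weighting is

$$\rho_k=\inf_\mu\ \inf_{(f^{(s)})\text{ minimizing}}\ \liminf_{s\to\infty}\frac{U(f^{(s)})}{U^*}.$$

Consistency for NDCG@k means $\rho_k=1$.

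### 3.2 Analysis of Cost-Sensitive Loss Function

Identify a binary label with its set $P$ of relevant documents, and put $\ell_P(f)=Z(P)L(f,P)$. For binary labels, $R=\sum_P\nu(P)\ell_P$. Every nonzero measure $\nu$ on nonempty sets arises in this way up to scale. The scale affects neither the minimizers nor $U/U^*$.

Write $x_t=e^{f_t}$. In label $P$, define the *flow* from $j\in P$ to $t\notin P$ as

$$\mathbb E\,\frac{\beta_j\alpha_{jt}x_t}{x_j+\sum_{u\notin P}\alpha_{ju}x_u}.$$

Flows from different labels are added with masses $\nu(P)$. Then $\partial_jR$ is the inflow of $j$ minus its outflow. We call a document *idle* if it is never relevant.

**Lemma 1.** *The following hold for every weighting.*

*(a) $R$ is convex, and $\nabla R\to0$ along minimizing sequences.*

*(b) If $f_i\ge z\ge f_j$, then replacing both scores by $z$ does not increase $(\partial_i-\partial_j)R$.*

*(c) For binary labels, suppose that $x\ge0$ vanishes exactly on the idle documents and that flow is conserved at every document. Then any ranking by decreasing $x$, with any tie breaking, is induced by all terms of some minimizing sequence.*

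*Proof.* Each logarithm in (3) has Hessian $\mathrm{diag}(p)-pp^\top$ for a probability vector $p$. So $R$ is convex and nonnegative with bounded Hessian, which gives (a). The diagonal entries are nonnegative and the others are nonpositive. Hence $(\partial_i-\partial_j)R$ is nondecreasing in $f_i$ and nonincreasing in $f_j$, which gives (b).

For (c), $R$ decreases to a convex function of the other scores as the idle scores tend to $-\infty$. Conservation says that $\ln x$ minimizes this function. Vanishing perturbations break the ties as desired. ∎

For a deterministic weighting, all binary labels of size $m$ use the same two positive numbers $\alpha,\beta$. At $f=0$, each of their flows equals

$$w_m=\frac{\beta\alpha}{1+\alpha(n-m)}.$$

Thus $\partial_t\ell_P(0)=w_m(m-nI[t\in P])$. These derivatives sum to zero, so

$$f=0\text{ minimizes }R\iff\sum_{P\ni t}\nu(P)\,w_{|P|}\text{ does not depend on }t.\tag{4}$$

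For example, take $k=1$ and all weights equal to one, which is the decoupled softmax of [7]. Then $w_1=1/n$ and $w_{n-1}=1/2$. Give the labels $\{1\}$ and $\{2,\dots,n\}$ masses $n$ and $2$. By (4), $\rho_1\le2/n$. Tuning deterministic weights improves the exponent only to $1/2$.

**Theorem 1.** *Let $J=\lceil\log_2(2n/k)\rceil$.*

*(a) Every deterministic weighting has $\rho_k\le64\sqrt{kJ^3/n}$. When this bound is below one, it is witnessed by binary labels with $U^*\ge1/5$.*

*(b) On binary labels, the weights $\alpha=1$ and $\beta=\min\{1,\sqrt{nk}/|P|\}$ guarantee at least the fraction $\sqrt{k/n}\,/\,(8\log_2(1+k))$.*

The proof is in Appendix A.

## 4 Randomized Cost-Sensitive Listwise Approach

### 4.1 Record Weights

Fix $\Lambda>1$ and put $\varepsilon=1/(\Lambda-1)$. Shuffle the documents uniformly, and let $\sigma(t)$ be the position of $t$. The *record weights* are

$$\alpha_{jt}=\Lambda^{\sigma(j)-\sigma(t)}I[\sigma(t)<\sigma(j)],\qquad\beta_j=\sum_{\theta:\ j\text{ is the first member of }P_\theta}2^{\theta-1}|P_\theta|.\tag{5}$$

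They satisfy (W1)–(W3). A document has $\beta_j>0$ only if it is a record, that is, more relevant than all documents before it. Figure 1 computes an unbiased sample of the loss in $O(n+K)$ operations.

> **Input:** scores $f$, grades $y$, parameter $\Lambda$
> **Shuffle:** draw $\sigma$ and set $g_t=f_t-\sigma(t)\ln\Lambda$
> **Scan:** at each record $j$, add $\beta_j\big(\ln\sum_{\sigma(t)\le\sigma(j)}e^{g_t}-g_j\big)$
> **Return** the total divided by $Z(y)$

**Fig. 1.** Cost-sensitive ListMLE with record weights

For a nonempty set $P$, let $\tau$ be the first position occupied by $P$, and put $W=\sum_{\sigma(t)<\tau}\Lambda^{\tau-\sigma(t)}x_t$. The document at position $\tau$ is uniform on $P$ and independent of $W$. Therefore

$$\ell_P(f)=\sum_{l\in P}\mathbb E\ln\Big(1+\frac W{x_l}\Big),\qquad L(f,y)=\frac1{Z(y)}\sum_\theta2^{\theta-1}\ell_{P_\theta}(f).\tag{6}$$

In particular, $R=\sum_P\nu(P)\ell_P$ now holds for graded labels too.

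### 4.2 Bound NDCG by the Record Loss

Suppose that a relevant and an irrelevant document have equal scores. For the minimizer to follow $\eta$, all labels should pull such a pair apart with about the same strength. Record weights achieve this at the top of the list, whatever the size of the label and whatever the lower scores.

**Lemma 2.** *Use the record weights. Let $j\in P$, $i\notin P$ and $f_i=f_j=z$. Let $T$ be a set excluding $i$ and $j$, with $f\ge z$ on $T$ and $f\le z$ outside $T$. Put $m=|P|$ and $M=|P\cup T|+1$. Then*

$$1-\varepsilon-\frac{m|T|}{M(M-1)}\ \le\ (\partial_i-\partial_j)\ell_P(f)\ \le\ 1.$$

The proof is in Appendix B. The lemma leads to the main result.

**Theorem 2.** *The record weights satisfy, for all $f$, $y$ and $\mu$,*

$$1-\mathrm{NDCG@}k(f,y)\le\frac{k+1}{\ln(1+\Lambda)}\,L(f,y),\tag{7}$$

$$U(f)\ge\Big(\frac34+\frac1{4k^2}-\varepsilon\Big)U^*-2\|b\|_2\sqrt{R(f)-\inf R}.\tag{8}$$

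*In particular, $\rho_1\ge1-\varepsilon$, and $\rho_k>3/4-\varepsilon$ for all $k$ and $n$.*

*Proof of (7).* The ideal ranking is optimal for all level sets at once. Hence

$$1-\mathrm{NDCG@}k=\frac1{Z(y)}\sum_\theta2^{\theta-1}\sum_{r\le k}(b_r-b_{r+1})\big(\min\{r,|P_\theta|\}-|P_\theta\cap S_r|\big).$$

Fix $r$ and $P=P_\theta$, with $m=|P|$ and $p=|P\cap S_r|$. With probability $(r-p)/(m+r-p)$, some member of $S_r\setminus P$ precedes all of $P$ in the shuffle. Then $W\ge\Lambda x_l$ for every $l\in P\setminus S_r$. So

$$\frac{\ell_P(f)}{\ln(1+\Lambda)}\ge\frac{(m-p)(r-p)}{m+r-p}\ge\frac{\min\{r,m\}-p}{r+1}.$$

For the last step, let $u$ be the larger of $m-p$ and $r-p$. The case $u=0$ is trivial, and otherwise $m+r-p\le u+r\le(r+1)u$. Now use (6) and $\sum_r(b_r-b_{r+1})=1$.

*Proof of (8).* Fix $r\le k$, and write $S=S_r$ and $O=O_r$. We claim that

$$\eta(O)-\eta(S)\le\Big(\frac14-\frac1{4r^2}+\varepsilon\Big)\eta(O)+\langle\nabla R(f),\mathbf 1_S-\mathbf 1_O\rangle.\tag{9}$$

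Let $d=|S\setminus O|$. We may assume $d\ge1$. Take $i\in S\setminus O$ and $j\in O\setminus S$, and move both scores to $z=\min_{t\in S}f_t$. At the new point, consider $(\partial_i-\partial_j)\ell_P$.

- If $P$ contains both documents or neither, it is zero by symmetry.
- If $P$ contains $i$ but not $j$, it is at least $-1$ by the upper bound in Lemma 2.
- If $P$ contains $j$ but not $i$, the lower bound in Lemma 2 applies with $T=S\setminus\{i\}$ and $M=|P\cup S|$.

Lemma 1(b) therefore gives

$$\eta_j-\eta_i\le(\partial_i-\partial_j)R(f)+\sum_{P\ni j,\ P\not\ni i}\nu(P)\Big(\varepsilon+\frac{(r-1)m}{M(M-1)}\Big).$$

Sum over all $d^2$ pairs and divide by $d$. For a set $P$, put

$$o=|P\cap(O\setminus S)|,\quad p_0=|P\cap S\cap O|,\quad p_1=|P\cap(S\setminus O)|,\quad q=|P\setminus S|.$$

Then $m=q+p_1+p_0$, $M=r+q$ and $o\le q$. The error term of $P$ receives the coefficient $o(1-p_1/d)$, so only $o\ge1$ matters. Since $d\le r$,

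$$o\Big(1-\frac{p_1}d\Big)m\le o\,\frac{(r-p_1)(q+p_1)}r+p_0\,\frac{rq}r\le(o+p_0)\frac{M^2}{4r}.$$

The second inequality holds because the two factors in each numerator sum to $M$. Also $M\ge r+1$, so

$$\frac{(r-1)M}{4r(M-1)}\le\frac{r^2-1}{4r^2}.$$

Finally, $o+p_0=|P\cap O|$ and $\sum_P\nu(P)|P\cap O|=\eta(O)$. This proves (9).

Multiply (9) by $b_r-b_{r+1}$ and sum over $r$. By (1),

$$U(f)\ge\Big(\frac34+\frac1{4k^2}-\varepsilon\Big)U^*-\langle\nabla R(f),v\rangle,$$

where $v$ is a difference of two rearrangements of $(b_1,\dots,b_n)$. Thus $\|v\|_2^2\le2\|b\|_2^2$.

It remains to bound the gradient. Each logarithm in (6) has Hessian at most $\mathrm{diag}(p)$, with $p$ a probability vector on the documents occurring in it. A member of $P$ occurs in one logarithm. Any other document occurs in each of the $m$ logarithms with probability $1/(m+1)$. Hence the Hessian of $\ell_P$ is at most the identity. The same holds for $R$, because $\nu$ has mass at most one. A gradient step with step size one now gives $\|\nabla R(f)\|_2^2\le2(R(f)-\inf R)$, and (8) follows from the Cauchy–Schwarz inequality. ∎

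The factor in (7) can be absorbed into $\beta$ without changing the minimizers. By Jensen's inequality, (8) also holds after averaging over queries.

### 4.3 Differences from Existing Approaches

First, the losses considered are different. The consistent softmax losses of [8,10] make relevant documents compete with each other, so they can penalize a correct ranking by an arbitrarily large amount. No loss of the form (3) has this competition between tied documents. A tension between upper bounds and consistency was observed for univariate losses by Wu et al. [15].

Second, the negative results are different. Those of [11,12,13] establish that pairwise losses can misorder documents. Theorem 1 determines the size of the failure, up to logarithms, after optimizing over a listwise family. The use of first-order conditions to compare two scores follows those works and [9].

Third, randomness has a different role. Jagerman et al. [16] sample target permutations to model ambiguous labels. Rawat et al. [17] show that sampling and weighting negatives implicitly changes the margins of a single-label loss. Record weights are designed to equalize the effect of labels of different sizes. Their analysis uses the symmetry behind min-wise hashing [18]: each member of a set is equally likely to come first in a shuffle.

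## 5 Limits of Document Weights

The near consistency at $k=1$ does not extend to any other truncation level.

**Theorem 3.** *If $k\ge2$ and $n\ge4$, then every weighting, deterministic or random, has $\rho_k\le1-10^{-5}$.*

The proof is in Appendix C. The constant has not been optimized. Table 1 collects the results.

**Table 1.** Guaranteed fraction of the optimal NDCG@k for $n\ge4$. The notation $\widetilde\Theta$ hides logarithmic factors.

| Weights | $k=1$ | $k\ge2$ |
|---|---|---|
| Best deterministic, binary labels | $\widetilde\Theta(1/\sqrt n)$ | $\widetilde\Theta(\sqrt{k/n})$ |
| Record weights, graded labels | $\ge1-\varepsilon$ | $\ge\frac34+\frac1{4k^2}-\varepsilon$ |
| Supremum over all weightings | $1$ | $\le1-10^{-5}$ |

## 6 Conclusion

Giving tied documents equal weights costs cost-sensitive ListMLE a factor of about $\sqrt{n/k}$ in the worst case, however the weights are computed. One shuffle reduces this cost to a constant and keeps the upper bound on the NDCG loss. The cost can be made arbitrarily small exactly when $k=1$. The best constant for $k\ge2$ remains open. Our results concern population risk with unrestricted scores. Record weights create margins as large as $(n-1)\ln\Lambda$, and we have not tested them with restricted models.

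## References

1. Lu, M., Xie, M., Wang, Y., Liu, J., Huang, Y.: Cost-sensitive listwise ranking approach. In: PAKDD, LNAI 6118, pp. 358–366 (2010)
2. Xia, F., Liu, T.Y., Wang, J., Zhang, W., Li, H.: Listwise approach to learning to rank: theory and algorithm. In: ICML (2008)
3. Chen, W., Liu, T.Y., Lan, Y., Ma, Z., Li, H.: Ranking measures and loss functions in learning to rank. In: NIPS (2009)
4. Lan, Y., Zhu, Y., Guo, J., Niu, S., Cheng, X.: Position-aware ListMLE: a sequential learning process for ranking. In: UAI (2014)
5. Zhu, X., Klabjan, D.: Listwise learning to rank by exploring unique ratings. arXiv:2001.01828 (2020)
6. Wang, C., Zhu, H., Zhu, C., Qin, C., Xiong, H.: SetRank: a setwise Bayesian approach for collaborative ranking from implicit feedback. In: AAAI (2020)
7. Gupta, N., Khatri, D., Rawat, A.S., Bhojanapalli, S., Jain, P., Dhillon, I.: Dual-encoders for extreme multi-label classification. In: ICLR (2024)
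8. Ravikumar, P., Tewari, A., Yang, E.: On NDCG consistency of listwise ranking methods. In: AISTATS, pp. 618–626 (2011)
9. Buffoni, D., Calauzènes, C., Gallinari, P., Usunier, N.: Learning scoring functions with order-preserving losses and standardized supervision. In: ICML (2011)
10. Menon, A.K., Rawat, A.S., Reddi, S.J., Kumar, S.: Multilabel reductions: what is my loss optimising? In: NeurIPS (2019)
11. Duchi, J.C., Mackey, L., Jordan, M.I.: The asymptotics of ranking algorithms. Ann. Statist. 41(5) (2013)
12. Gao, W., Zhou, Z.H.: On the consistency of multi-label learning. In: COLT (2011)
13. Dembczyński, K., Kotłowski, W., Hüllermeier, E.: Consistent multilabel ranking through univariate losses. In: ICML (2012)
14. Järvelin, K., Kekäläinen, J.: Cumulated gain-based evaluation of IR techniques. ACM Trans. Inf. Syst. 20(4), 422–446 (2002)
15. Wu, G., Li, C., Xu, K., Zhu, J.: Rethinking and reweighting the univariate losses for multi-label ranking: consistency and generalization. In: NeurIPS (2021)
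16. Jagerman, R., Kiseleva, J., de Rijke, M.: Modeling label ambiguity for neural list-wise learning to rank. arXiv:1707.07493 (2017)
17. Rawat, A.S., et al.: Disentangling sampling and labeling bias for learning in large-output spaces. In: ICML (2021)
18. Broder, A.Z.: On the resemblance and containment of documents. In: Compression and Complexity of Sequences (1997)

## A Theoretical Justification of Theorem 1

**Part (a).** Put $\gamma=32\sqrt{kJ^3/n}$. We may assume $\gamma<1$, so $n>1024kJ^3$. Scale the loss so that $w_k=1$, and fix a set $G$ of $k$ documents. All labels below have size at least $k$. They therefore share one normalizer, and $\mu$ is proportional to $\nu$.

*Case 1: $w_m<\gamma$ for some $m\in[n/4,n/2]$.* Put $a=m/(n-k)\ge1/4$. Spread mass one uniformly over the $m$-sets disjoint from $G$, and give $G$ mass $aw_m$. By (4), $f=0$ is a minimizer. We have $\eta=aw_m$ on $G$ and $\eta=a$ elsewhere. Ranking $G$ first, as Lemma 1(c) allows, gives $U/U^*=w_m<\gamma$. After normalization, $U^*\ge a/(1+a)\ge1/5$.

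*Case 2: $w_m\ge\gamma$ for all $m\in[n/4,n/2]$.* Let $s=\lceil n/(16J)\rceil$. Then

$$k\le s\le\frac n{8J},\qquad\frac{\gamma^2s^2}J\ge4kn.\tag{10}$$

Choose disjoint sets $A_0,\dots,A_J$ outside $G$, with $|A_0|=\lceil n/4\rceil$ and $|A_l|=s$ for $l\ge1$. Together with $G$ they contain at most $n/2$ documents. Define

$$B=A_0\cup\dots\cup A_J,\qquad Q_l=G\cup A_0\cup\dots\cup A_{l-1}\quad(1\le l\le J),$$

$$\nu(G)=1,\qquad\nu(B)=\frac{\gamma^2}{w_{|B|}},\qquad\nu(Q_l)=\frac{\gamma^2}{J\,w_{|Q_l|}}.$$

Then $\eta\ge1$ on $G$ and $\eta\le2\gamma$ elsewhere. After normalization, $U^*\ge1/(1+2\gamma)\ge1/3$.

Set $x=0$ on the idle documents. The remaining risk is invariant under common shifts. The labels $G$ and $B$ make it diverge when the range of the scores diverges, so it has a minimizer. By convexity and symmetry, there is one with $x=1$ on $G$ and $x=\xi_l$ on $A_l$.

If some $\xi_l>1$, then the first $k$ positions avoid $G$, and $U/U^*\le2\gamma$ as required. Suppose instead that all $\xi_l\le1$. We derive a contradiction from flow conservation.

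In a label $P$ of size $m$, put $X=\sum_{t\notin P}x_t$. The outflow of $j\in P$ is

$$\frac{\beta\alpha X}{x_j+\alpha X}=w_m\,\frac{X+(n-m)\alpha X}{x_j+\alpha X}.\tag{11}$$

It lies between $w_mX/x_j$ and $w_m(n-m)$. So the total outflow of $G$ is at most $kn(1+\gamma^2)\le2kn$. The inflow of $G$ is the entire flow $F$ of label $B$, counted with its mass. Hence $F\le2kn$.

For $l\ge1$, let $T_l=A_l\cup\dots\cup A_J$. Only label $B$ carries flow from $T_l$ to its complement, so at most $F$ enters $T_l$ from outside. By (11) and (10), label $Q_l$ alone sends from $A_{l-1}$ into $T_l$ at least

$$\frac{\gamma^2}J\,s\,\min\Big\{\frac{s\,\xi_l}{\xi_{l-1}},\frac n2\Big\}\ge4kn\min\Big\{\frac{\xi_l}{\xi_{l-1}},1\Big\}.$$

Therefore $\xi_l\le\xi_{l-1}/2$ for every $l$, and $\xi_J\le k/(2n)$. In label $B$ we have $X=k$, so $X/\xi_J\ge2n$. Applying (11) to $A_J$ gives

$$F\ge\gamma^2sn/2\ge\gamma^2s^2\ge4kn,$$

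a contradiction.

**Part (b).** Put $N=\sqrt{nk}$. Along a minimizing sequence, flow is conserved up to $o(1)$ by Lemma 1(a). Write $S=S_k$ and $V=\eta(S)$.

Consider a label $P$ of size $m$, with $p=|P\cap S|$. It sends at most $p$ out of $S$. Each member of $P\setminus S$ sends at least $\beta(k-p)/n$ into $S$, because $S\setminus P$ supplies the $k-p$ largest of the at most $n$ terms in its denominator. Also,

$$(m-p)(k-p)=mk-p\,|P\cup S|\ge mk-pn.$$

Conservation on $S$ thus gives $\frac kn\sum_P\nu(P)\beta m\le2V+o(1)$. Since $\beta m=N$ when $m>N$,

$$\nu\{P:|P|>N\}\le\frac{2nV}{kN}+o(1).$$

Choose $i\in S$ with $\eta_i\le V/k$, and let $j\in O_k\setminus S$. In a label of size at most $N$ that contains $j$ but not $i$, the outflow of $j$ is at least $1/2$. So the mass of these labels is at most twice the inflow of $j$, up to $o(1)$.

Since $x_j\le x_i$, the inflow of $j$ from labels omitting $i$ is at most the inflow of $i$, which is at most $\eta_i+o(1)$. The labels containing $i$ have mass $\eta_i$ and carry total flow at most $N\eta_i$. Summing over $j$, we obtain

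$$\eta(O_k\setminus S)\le k\eta_i+\frac{2nV}N+2k\eta_i+2N\eta_i+o(1)\le\big(3+4\sqrt{n/k}\big)V+o(1).$$

Hence $U^*\le\eta(O_k)\le8\sqrt{n/k}\,V+o(1)$, while $U\ge b_kV$. ∎

## B Theoretical Justification of Lemma 2

Shift the scores so that $x_i=x_j=1$. Let $a_i=\Lambda^{\tau-\sigma(i)}I[\sigma(i)<\tau]$ and $c=(\partial_i-\partial_j)\ell_P$. Differentiating (6) gives

$$1-c=\mathbb E\Big[\frac1{1+W}-\sum_{l\in P}\frac{a_i}{x_l+W}\Big].$$

Let $\tau'$ be the first position occupied by $P\cup\{i\}$, and put

$$V=\sum_{\sigma(t)<\tau'}\Lambda^{\tau'-\sigma(t)}x_t.$$

The event $A=\{\sigma(i)=\tau'\}$ has probability $1/(m+1)$ and is independent of $V$. Outside $A$, we have $W=V$ and $a_i=0$. That part of the expectation therefore equals $m\,\mathbb E[I[A]/(1+V)]$.

On $A$, we have $(x_l+W)/a_i=1+V+V_l$, where

$$V_l=\sum_{\tau'<\sigma(t)<\tau}\Lambda^{\tau'-\sigma(t)}x_t+\Lambda^{\tau'-\tau}x_l.$$

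Consequently,

$$1-c=\mathbb E\Big[I[A]\Big(\frac1{1+W}+\sum_{l\in P}\delta_l\Big)\Big],\qquad\delta_l=\frac1{1+V}-\frac1{1+V+V_l}.\tag{12}$$

All terms are nonnegative, so $c\le1$.

On $A$ we have $W\ge\Lambda$, so $1/(1+W)\le\varepsilon$. Also $\delta_l\le\min\{1/(1+V),V_l\}$. This gives $\delta_l\le\varepsilon$ in each of two situations.

- A member of $T$ precedes $i$. Then $V\ge\Lambda$.
- Among $P\cup T\cup\{i\}$, document $i$ is first and a member of $P$ is second, and $l\notin T$. Then every $x$ occurring in $V_l$ is at most one, so $V_l\le\sum_{r\ge1}\Lambda^{-r}=\varepsilon$.

The expected number of $l\in P$ for which $A$ occurs but neither situation holds is

$$\frac mM-\frac1M\cdot\frac m{M-1}\,|P\setminus T|=\frac{m|T|}{M(M-1)}.$$

For those terms use $\delta_l\le1$. The other terms of (12) contribute at most $(m+1)\varepsilon\Pr(A)=\varepsilon$. ∎

## C Theoretical Justification of Theorem 3

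Make documents $5,\dots,n$ idle and set their $x$ to zero. By (W1), every flow in a label of size two is given by one function

$$\psi(a,a')=\mathbb E\,\frac{\beta\alpha e^a}{1+\alpha e^a+\alpha'e^{a'}}.$$

Here $a$ and $a'$ are the scores of the receiver and of the other non-idle irrelevant document, minus the score of the sender. By (W2) and (W3), $\psi$ is positive and continuous, and it tends to zero as $a\to-\infty$, uniformly in $a'$. It is nondecreasing in $a$, nonincreasing in $a'$, and nondecreasing under a common increase of both. Similarly, flows in a label of size three are given by a positive nondecreasing function $\phi(a)$.

By continuity, choose $s>0$ with $\psi(-s,0)=\psi(0,-s)/10$. Scale the loss so that $\psi(0,-s)=1$. For $u\ge0$, consider the scores $(u,0,0,-s)$ and put

$$g=\psi(-u,-s-u)\le1,\qquad\chi=\psi(-s-u,-u)\le0.1,$$

$$g'=\psi(u,-s)\ge1,\qquad\chi'=\psi(-s,u)\le0.1,\qquad D=\phi(-u)+2\phi(0)+\phi(s).$$

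Give the labels $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,3,4\}$ the masses $(1+\delta)/2$, $(1-\delta)/2$, $d/2$ and $h$. Flow is conserved at documents 1 and 4, and documents 2 and 3 have equal net outflow, exactly when

$$dg'=g+\chi+h\phi(-u),\qquad h\phi(s)=0.1+\chi+d\chi',\qquad\delta(2.1+g)=hD.\tag{13}$$

Net outflows sum to zero, so (13) implies conservation everywhere.

Put $H=h\phi(s)$. Eliminating $d$ gives

$$H=0.1+\chi+\frac{\chi'}{g'}\Big(g+\chi+\frac{\phi(-u)}{\phi(s)}H\Big).$$

The coefficient of $H$ on the right is at most $0.1$, so there is a solution with $0.1\le H\le0.31/0.9<0.35$. Then $0<d<1.45$. Since $1\le D/\phi(s)\le4$, we also have $1/31\le\delta\le2/3$. Thus (13) defines valid masses for every $u\ge0$.

We have $\eta_2-\eta_3=\delta-h$ and $h/\delta=(2.1+g)/D$. Compare $u=0$, where $g=1$, with a value of $u$ where $g=0.1$. At the second value, $D$ is at least $2\phi(0)+\phi(s)$, which is at least three quarters of its value at $u=0$. So $h/\delta$ is multiplied by at most

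$$\frac{2.2}{3.1}\cdot\frac43<\Big(\frac{39}{40}\Big)^2.$$

At one of the two values, $h/\delta$ therefore lies outside $[39/40,40/39]$. Fix that value. Then $|\eta_2-\eta_3|\ge\max\{\delta,h\}/40$, and

$$U^*\le\sum_j\eta_j=2+d+3h\le110\max\{\delta,h\}.$$

By Lemma 1(c), both rankings $1,2,3,4,\dots$ and $1,3,2,4,\dots$ arise from minimizing sequences. Their values of $U$ differ by $(b_2-b_3)|\eta_2-\eta_3|$, and $b_2-b_3>0.13$ for every $k\ge2$. The worse ranking has

$$\frac U{U^*}\le1-\frac{0.13}{4400}<1-10^{-5}.\qquad∎$$
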